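# When Does State-Decoupled BP Reduce to SP? A Proof by Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tu, Mao and Zhao proved that state-decoupled belief propagation reproduces the messages of survey propagation when the constraints satisfy a compatibility condition and both algorithms start from the same distributions on forceable tokens. We prove their theorem in a few lines by expressing both algorithms through one random set. The same device characterizes when the two unnormalized updates agree. It also shows that the condition is not necessary, contrary to a conjecture of these authors.**

## I. INTRODUCTION

Survey propagation (SP) was introduced for hard random $k$-SAT problems [1], and was soon extended to graph coloring [2] and to general constraint-satisfaction problems (CSPs) [3]. Its resemblance to belief propagation (BP) [4] raised the question whether it is an instance of BP. For $k$-SAT problems, Braunstein and Zecchina [5] and Maneva, Mossel and Wainwright [6] showed that it is.

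Tu, Mao and Zhao [7] took up the question for arbitrary CSPs. They wrote SP as probabilistic token passing (PTP), and compared it with a modification of BP called state-decoupled BP (SD-BP). Their main result [7, Theorem 2] is that the two algorithms agree under a compatibility condition on the constraints. The proof composes the two update rules of each algorithm into one nested sum of products, and then matches the two expressions. The long version [8] compares composed expressions in the same way for weighted algorithms. We know of no other proof.

The proof given here composes nothing and manipulates no sums. In PTP, the message leaving a variable is the law of a random set $T$. We observe that the corresponding SD-BP message, at right state $r$, is the law of $T\cap r$. The compatibility condition says that $T\subseteq r$ wherever the message is used, and the theorem follows.

The probabilistic reading of SP is taken from [3], [7], and the final use of the inclusion is also the decisive step in [7]. What we add is the matching reading of SD-BP, which replaces the rest of the computation. Since that reading needs no compatibility condition, it also describes what SD-BP computes when the condition fails.

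Sections II and III define the two algorithms. Section IV contains the complete proof. Section V, on which that proof does not depend, examines the necessity of the condition, and Section VI concludes.

## II. CONSTRAINT-SATISFACTION PROBLEMS AND SP

A CSP has finitely many variables $x_v$, $v\in V$, with finite alphabets $\chi_v$, and finitely many constraints $\Gamma_c\subseteq\prod_{v\in V(c)}\chi_v$, $c\in C$, where $V(c)\subseteq V$. We write $C(v)=\{c: v\in V(c)\}$ and call $(v,c)$ an *edge* if $v\in V(c)$. The symbol $[P]$ is $1$ if $P$ is true and $0$ otherwise.

A *token* on $v$ is a non-empty subset of $\chi_v$. A *rectangle* on $V(c)$ is a family $y=(y_v)_{v\in V(c)}$ of tokens, its *sides*, and is identified with their Cartesian product. For any family $y$ of subsets of the alphabets, put

$$F_{c\to v}(y):=\{x_v:\ x\in\Gamma_c,\ x_u\in y_u\text{ for all }u\in V(c)\setminus\{v\}\}. \tag{1}$$

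This set does not depend on $y_v$, and it grows with the other sides. For a token $a$ on $v$, let

$$Y_{c\to v}(a):=\{\text{rectangles }y\text{ on }V(c):\ y_v=F_{c\to v}(y)=a\}.$$

We call $a$ *forceable* by $c$ if $Y_{c\to v}(a)$ is non-empty.

PTP, the general form of SP in [7], passes *left messages* $\lambda$ and *right messages* $\rho$, both functions of a token. Its rules [7, (6), (7)] are

$$\lambda_{u\to c}(s)=\sum_{(t_b)}\Big[s=\bigcap_b t_b\Big]\prod_b\rho_{b\to u}(t_b), \tag{2}$$

$$\rho_{c\to v}(a)=\sum_{y\in Y_{c\to v}(a)}\ \prod_{u\in V(c)\setminus\{v\}}\lambda_{u\to c}(y_u). \tag{3}$$

Here and below, $b$ ranges over $C(u)\setminus\{c\}$ and each $t_b$ is a token on $u$. An intersection of no tokens is $\chi_u$.

An iteration updates the left messages and then the right messages. Each right message is then rescaled to total mass one, and the algorithm halts if that mass is zero. Rescaling the left messages as well would not change the result.

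Every right message so computed is a distribution on forceable tokens, and we require the same of the initial right messages. This convention is also used in [7], where the hypothesis on forceable tokens is applied to the incoming messages.

## III. STATE-DECOUPLED BP

The Markov random field of [7] places a pair $(s^L_{v,c},s^R_{v,c})$ of subsets of $\chi_v$, the left and right states, on each edge. Its local functions are indicators of two kinds:

- At a variable $v$, every left state must equal $\bigcap_{c\in C(v)}s^R_{v,c}$, and this set must be non-empty.
- At a constraint $c$, every right state $s^R_{v,c}$ must equal $F_{c\to v}$ of the left states at $c$.

SD-BP is BP on this field with one change: the value of a right message at $(s^L,s^R)$ is replaced by its value at $(s^R,s^R)$. The result is a function of one token. We write it as $\rho^*_{c\to v}(a)$, where [7] writes $\rho^*_{c\to v}(a,a)$. The rules [7, (12), (13)] are then

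$$\lambda^*_{u\to c}(s,r)=\sum_{(t_b)}\Big[s=r\cap\bigcap_b t_b\Big]\prod_b\rho^*_{b\to u}(t_b), \tag{4}$$

$$\rho^*_{c\to v}(a)=\sum_{y\in Y_{c\to v}(a)}\ \prod_{u\in V(c)\setminus\{v\}}\lambda^*_{u\to c}\big(y_u,F_{c\to u}(y)\big). \tag{5}$$

Iteration and rescaling are as in PTP, so these right messages are also distributions on forceable tokens.

## IV. THE REDUCTION OF SD-BP TO SP

**Theorem 1** (Tu, Mao and Zhao): Suppose that

$$\bigcap_{b\in C(u)\setminus\{c\}}t_b\ \subseteq\ F_{c\to u}(y) \tag{6}$$

for every $c\in C$, all distinct $u,v\in V(c)$, every rectangle $y$ with $y_v=F_{c\to v}(y)$, and all tokens $t_b$ on $u$ forceable by the respective constraints $b$. Start PTP and SD-BP from the same distributions on forceable tokens. Then in every iteration, before and after rescaling,

$$\rho^*_{c\to v}=\rho_{c\to v}\quad\text{for every edge }(v,c).$$

*Proof:* Assume inductively that the current right messages agree, and fix an edge $(v,c)$. For $u\in V(c)\setminus\{v\}$, let $T_u$ be the intersection of independent random tokens $t_b$ drawn from the distributions $\rho_{b\to u}=\rho^*_{b\to u}$. Rules (2) and (4) say that

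$$\lambda_{u\to c}(s)=\Pr(T_u=s),\qquad \lambda^*_{u\to c}(s,r)=\Pr(T_u\cap r=s). \tag{7}$$

If $y\in Y_{c\to v}(a)$, then $T_u\subseteq F_{c\to u}(y)$ with probability one by (6), so $\lambda^*_{u\to c}(y_u,F_{c\to u}(y))=\lambda_{u\to c}(y_u)$. Hence (5) and (3) are the same sum. ∎

The hypothesis in [7] demands (6) for every rectangle whose $v$-side is forceable. This includes all rectangles with $y_v=F_{c\to v}(y)$, so Theorem 1 contains [7, Theorem 2] in full. We claim no novelty for the relaxation; compare the notion of local compatibility in [8].

The standard examples are immediate. In $k$-SAT, a forceable token $y_v$ contains the value of $x_v$ that satisfies the clause. In $q$-coloring with $q\ge3$, it contains at least two colors. In both cases $F_{c\to u}(y)=\chi_u$, so (6) holds.

The proof also covers weighted rules in the manner of [8]. Replace the indicator $[s=S]$ in (2) and (4) by any non-negative weight $\omega_u(s\mid S)$. The two quantities in (7) become $\mathbb E\,\omega_u(s\mid T_u)$ and $\mathbb E\,\omega_u(s\mid T_u\cap r)$, and nothing else changes.

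## V. IS THE CONDITION NECESSARY?

It is conjectured in [7] that no weaker condition guarantees the reduction. The long version [8] asserts a converse for its local compatibility condition. That assertion is not part of [7, Theorem 2], and we do not reprove it. We show instead that (6) is not necessary for the unweighted rules, and we give an exact criterion for their unnormalized updates to agree.

Fix an edge $(v,c)$. An *input* is a family $T=(T_u)_{u\in V(c)}$ in which $T_v=\chi_v$ and every other $T_u$ is an intersection of forceable tokens, one for each $b\in C(u)\setminus\{c\}$. We identify $T$ with the product of its sides, which may be empty. A rectangle $y$ is *stable* in $T$ if

$$y_u=T_u\cap F_{c\to u}(y)\quad\text{for all }u\in V(c).$$

Given common incoming right messages, take the random sets $T_u$ in (7) to be independent, so that they form a random input. Before rescaling, (3) and (5) then read

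$$\rho_{c\to v}(a)=\Pr\big(F_{c\to v}(T)=a\big),\qquad \rho^*_{c\to v}(a)=\mathbb E\,\#\{y\text{ stable in }T:\ y_v=a\}. \tag{8}$$

**Lemma 1:** Every stable rectangle contains a point of $\Gamma_c\cap T$. If $\Gamma_c\cap T\neq\emptyset$, then the smallest rectangle $B$ containing $\Gamma_c\cap T$ is stable, contains every stable rectangle, and has $B_v=F_{c\to v}(T)$.

*Proof:* A stable $y$ lies in $T$. It meets $\Gamma_c$ because $y_v=F_{c\to v}(y)$ is non-empty.

By (1), the sides of $B$ are $B_u=T_u\cap F_{c\to u}(T)$. This gives $B_v=F_{c\to v}(T)$ and, by monotonicity, $y\subseteq B$ for every stable $y$. Finally, $T_u\cap F_{c\to u}(B)$ is contained in $B_u$ because $B\subseteq T$, and it contains $B_u$ because $\Gamma_c\cap T\subseteq B$. ∎

Thus SD-BP counts all stable rectangles, whereas PTP counts only the largest. Call a set of configurations *connected* if any two of its points are joined by a path inside it that changes one coordinate at a time. The connectivity argument below is the one by which a cluster of solutions has a single whitening in [5].

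**Theorem 2:** On a given edge $(v,c)$, the unweighted updates of PTP and SD-BP agree before rescaling, for all common incoming distributions on forceable tokens, if and only if no input has more than one stable rectangle. This criterion holds whenever $\Gamma_c\cap T$ is empty or connected for every input $T$.

*Proof:* If $\Gamma_c\cap T=\emptyset$, then $T$ contributes to neither quantity in (8). So by Lemma 1, $\rho^*_{c\to v}(a)-\rho_{c\to v}(a)$ is the expected number of stable rectangles other than $B$ with $v$-side $a$. Every input arises with probability one from suitable unit-mass messages. The first claim follows.

For the second, let $y$ be stable. Suppose $x\in y$, and let $x'\in\Gamma_c\cap T$ differ from $x$ only at $u$. Then $x'_u\in T_u\cap F_{c\to u}(y)=y_u$, so $x'\in y$. Since $y$ contains one point of the connected set $\Gamma_c\cap T$, it contains all of them. Hence $y\supseteq B$, and $y=B$ by Lemma 1. ∎

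**Corollary 1:** Consider a Boolean CSP in which every constraint requires at least two of three literals, on distinct variables, to be true. From any common initial distributions on forceable tokens, unweighted SD-BP and PTP compute the same right messages. Yet (6) fails at every constraint.

*Proof:* From any point of $\Gamma_c\cap T$, make true, one at a time, each literal that $T$ allows to be true. The path stays in $\Gamma_c\cap T$, and its endpoint does not depend on its start. So Theorem 2 applies on every edge, and the messages agree by induction.

Now write a constraint, after relabeling values, as $x_u+x_v+x_w\ge2$. Take $y_u=y_v=\{1\}$ and $y_w=\{0\}$. Then $y_v=F_{c\to v}(y)$ and $F_{c\to u}(y)=\{1\}$. But $\{0,1\}$ is forceable on every edge, so the left side of (6) can be $\{0,1\}$. ∎

The criterion of Theorem 2, imposed on all edges, is therefore sufficient for the reduction. It follows from (6) by the proof of Theorem 1, and it is strictly weaker by Corollary 1. This disproves the conjecture of [7].

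Condition (6) does become necessary if no constraint is empty and agreement is demanded for *all* non-negative weights. Suppose it fails for some $c,u,v,y$ and $(t_b)$. Put unit masses at the $t_b$, and choose

$$\omega_u(s\mid S)=[s=y_u]\,\Big[S=\bigcap_b t_b\Big],\qquad \omega_w(s\mid S)=[s=y_w]\quad\text{for }w\in V(c)\setminus\{u,v\}.$$

Then (3) has total mass one, while (5) vanishes identically.

## VI. CONCLUSION

The reduction theorem of Tu, Mao and Zhao follows from one observation: where PTP passes the law of a random set $T$, SD-BP passes the law of $T\cap r$. Their condition makes the intersection redundant in every term. Without it, the two unweighted, unnormalized updates differ exactly by the stable rectangles other than the largest one.
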